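# Finite-sample bounds for large and moderate large deviations of the empirical bootstrap measure

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 60E15, 62G09.

*Key words and phrases.* Large deviations, moderate deviations, bootstrap, empirical measure, Hellinger distance.

**Summary.** We prove two-sided finite-sample bounds for the joint law of the empirical measure of $n$ i.i.d. observations and the empirical measure of a bootstrap sample of size $k$. Distances are taken uniformly over a countable class of functions with values in $[0,1]$. The bounds hold for all $n$, $k$, distributions and sets. They have the exact entropy exponent once the set is enlarged or shrunk by an explicit radius. This radius contains an iterated logarithm, and for $k=n$ and exponents between $2$ and $n$ its order is optimal in the worst case. With a slightly larger radius, entropy can be replaced by Hellinger distance. As a consequence, Ermakov's moderate deviation formula holds for all regular sequences of sets if and only if the mean deviation of the bootstrap measure is negligible on the deviation scale. Here the distribution, the class and the ratio $k/n$ may vary arbitrarily with $n$.

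## 1. Introduction

Let $\Lambda$ be the set of probability measures on a measurable space $(S,\Im)$, and let $\hat P_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with law $P\in\Lambda$. Given the observations, draw $k$ independent points from $\hat P_n$ and let $P_k^*$ be their empirical measure. A statistic and its bootstrap version are usually functions of the pair
$$\bar\mu=(\hat P_n,P_k^*).$$
We study small probabilities for this pair.

Chaganty (1997) proved a large deviation principle for $\bar\mu$ in the weak topology, and Trashorras and Wintenberger (2014) treated exchangeable weights. Ermakov (1996) worked in the $\tau$-topology and gave the moderate deviation formula
$$\log \mathbf P(\bar\mu\in\bar\Omega_n)\sim-\inf_{(Q_1,Q_2)\in\bar\Omega_n}\{2n\rho^2(Q_1,P_n)+2k\rho^2(Q_2,Q_1)\},\tag{1.1}$$
where $\rho$ is the Hellinger distance and $P=P_n$ may depend on $n$. His Theorems 3.2 and 3.3 require that

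- $k/n$ has a positive limit;
- $P_n$ lies within $O(b_n)$ of a fixed measure, $b_n$ being the deviation scale (his assumption A1);
- the sets $\bar\Omega_n$ are close to dilations of one fixed set (his assumption A2).

Ermakov (2012) extended the moderate deviation principle to unbounded test functions. All these results are limit theorems without error terms, in topologies that test finitely many fixed functions at a time. The finite-sample inequalities of Maillard and Saumard (2026) concern the supremum of the bootstrap process rather than general sets.

More is known for a single sample. Csiszár (1984) showed that the Sanov upper bound holds at every $n$ for suitable convex sets, and Liu, Van Parys and Lam (2023) use a finite-sample bound for a smoothed entropy. For a fixed distribution and norm, Ledoux (1992) and Wu (1994) tied moderate deviations to a law of large numbers on the deviation scale. On the discrete cube, the nonlinear large deviation theory of Chatterjee and Dembo (2016) was given a dimension-free form by Augeri (2019).

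We replace the limit theorems for $\bar\mu$ by inequalities with absolute constants. Theorem 2.1 covers large and moderate deviations at once, and Theorem 2.2 shows that its error term cannot be improved in general. Theorem 3.1 is the Hellinger form. Theorem 3.2 gives a necessary and sufficient condition for the asymptotics (1.1) on regular sequences of sets, with none of the three requirements listed above. Theorem 3.3 treats unbounded classes under the tail condition of Ermakov (2012). We make no attempt to obtain numerically useful constants.

The upper bound rests on an exponential moment of a compensated supremum, as in Vitale (1996) and Augeri (2019). Estimating such a moment by a covering and Talagrand's inequality is an idea used by Grünwald and Mehta (2017). The difficulty specific to the bootstrap is that the second sample is drawn from a measure which is itself deviating. This interaction produces the iterated logarithm.

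Throughout, $C,c$ are positive absolute constants which may change from line to line, $\chi(A)$ is an indicator, and $[x]$ is the integer part. We write $Gf=\int f\,dG$, $qG$ for the measure with density $q$ with respect to $G$, and $\|G\|_1$ for the total variation norm. Pairs are written $\bar Q=(Q_1,Q_2)$ and $\bar P=(P,P)$. A norm of a pair is the sum of the norms of its components. For nonmeasurable events, upper bounds refer to outer probability and lower bounds to inner probability.

## 2. Large deviation probabilities

Let $\mathcal F$ be a countable class of measurable functions $f:S\to[0,1]$. Put
$$\|G\|=\sup_{f\in\mathcal F}|Gf|,\qquad d(\bar Q,\bar\Omega)=\inf_{\bar R\in\bar\Omega}\|\bar Q-\bar R\|.$$
With $K$ the Kullback–Leibler information, define on $\Lambda^2$
$$I_K(\bar Q)=nK(Q_1,P)+kK(Q_2,Q_1),\qquad \Gamma_K(t)=\{\bar Q:I_K(\bar Q)\le t\}.$$
Finally, set
$$m=\min(n,k),\qquad w=\mathbf E\|P_k^*-P\|+\frac1m,\qquad \delta(t)=w+\frac{t/m}{\log\log(16+t/(mw))}.$$

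**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $P$, $\mathcal F$, $n$, $k$ as above and all $t>0$,*
$$\mathbf P\big(d(\bar\mu,\Gamma_K(t))>C\delta(t)\big)\le e^{-t},\tag{2.1}$$
$$\mathbf P\big(\|\bar\mu-\bar Q\|\le C\delta(t)\big)\ge \tfrac14e^{-t}\quad\text{for every }\bar Q\in\Gamma_K(t).\tag{2.2}$$

To express this in terms of an arbitrary set $\bar\Omega\subset\Lambda^2$, put
$$\bar\Omega^{+\epsilon}=\{\bar Q\in\Lambda^2:d(\bar Q,\bar\Omega)\le\epsilon\},\qquad \bar\Omega^{-\epsilon}=\Lambda^2\setminus(\Lambda^2\setminus\bar\Omega)^{+\epsilon}.$$
The value of a functional on a set will mean its infimum there. For every $\epsilon>C\delta(t)$ the theorem gives
$$I_K(\bar\Omega^{+\epsilon})>t\ \Rightarrow\ \mathbf P(\bar\mu\in\bar\Omega)\le e^{-t},\qquad I_K(\bar\Omega^{-\epsilon})<t\ \Rightarrow\ \mathbf P(\bar\mu\in\bar\Omega)\ge\tfrac14e^{-t}.\tag{2.3}$$

**Remark 2.1.** Let $k=n$ and $t=sn$ with $s$ fixed. Then $\delta(t)\to0$ whenever $w\to0$, in particular for every fixed finite class. The set $\Gamma_K(sn)$ does not depend on $n$ and is $\tau$-compact (Lemma 4.4). A $\tau$-closed set that misses it is therefore at positive distance from it for some finite $\mathcal F$. Also, every $\tau$-neighbourhood contains a ball for some finite $\mathcal F$. Hence (2.3) contains Theorem 2.1 of Ermakov (1996).

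The radius $\delta(t)$ has the best possible order as a function of $w$ and $t/m$.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $k=n$ and $j\in\{1,\dots,n\}$. There exist $P$ and $\mathcal F$ with $j/n\le w\le3j/n$ such that, for every $t\in[2,n]$, both (2.1) and (2.2) fail when $C$ is replaced by $c$.*

**Remark 2.2.** The second term of $\delta(t)$ cannot be dropped even for the Kolmogorov distance, where $w\le Cn^{-1/2}$. Let $P$ be continuous, $k=n$, $10\le t\le n$ and $i=[t/(2\log t)]$. By (4.7) below, $X_1$ is resampled at least $i$ times with probability at least $(4i)^{-i}>e^{-t}$. On this event $P_n^*$ is at distance at least $i/(2n)$ from every continuous law. So the radius in (2.1) must be at least $ct/(n\log t)$.

## 3. Moderate large deviation probabilities

Let $\rho^2(Q,R)=\int(\sqrt{dQ}-\sqrt{dR})^2$. For a signed measure $G$, let $\rho_0^2(G:P)=\int(dG/dP)^2dP$ if $G\ll P$, and $\infty$ otherwise. Define
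$$I_\rho(\bar Q)=2n\rho^2(Q_1,P)+2k\rho^2(Q_2,Q_1),$$
$$I_0(\bar Q)=\frac n2\rho_0^2(Q_1-P:P)+\frac k2\rho_0^2(Q_2-Q_1:P).$$
The first functional is defined on $\Lambda^2$, and the second on pairs of signed measures of total mass one. Their level sets $\{I\le t\}$ are denoted by $\Gamma_\rho(t)$ and $\Gamma_0(t)$.

**Theorem 3.1.** *In the setting of Theorem 2.1, the bounds (2.1) and (2.2) remain true if $\Gamma_K(t)$ is replaced by $\Gamma_\rho(t)$ or by $\Gamma_0(t)$, and $\delta(t)$ by $w+t/m$. In particular, (2.3) holds for $I_\rho$ whenever $\epsilon>C(w+t/m)$.*

**Remark 3.1.** The term $t/m$ is needed in the Hellinger upper bound. Let $k=n$, $1\le t\le n/3$, $\mathcal F=\{\chi(A)\}$ and $P(A)=3t/(4n)$. Then $w\le C\sqrt t/n$ and $\mathbf P(\hat P_n(A)=0)>e^{-t}$. On $\Gamma_\rho(t)$, however, $Q_1(A)\ge(\sqrt{3/4}-\sqrt{1/2})^2t/n\ge t/(40n)$.

Now let $P=P_n$, $\mathcal F=\mathcal F_n$ and $k=k_n$ depend on $n$ in any way. Write $m_n,w_n$ for the corresponding values of $m,w$, and let $b_n>0$ satisfy
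$$b_n\to0,\qquad m_nb_n^2\to\infty.\tag{3.1}$$
Call a sequence $\bar\Omega_n\subset\Lambda^2$ *regular* if $I_\rho(\bar\Omega_n)=O(m_nb_n^2)$ and
$$I_\rho(\bar\Omega_n^{-\epsilon_n})-I_\rho(\bar\Omega_n^{+\epsilon_n})=o(m_nb_n^2)\quad\text{whenever }0<\epsilon_n=o(b_n).$$
This is the analogue, for varying sets, of the usual requirement that interior and closure have the same rate.

**Theorem 3.2.** *Assume (3.1), and let the classes $\mathcal F_n$ be countable with values in $[0,1]$. The relation*
$$\log\mathbf P(\bar\mu\in\bar\Omega_n)=-I_\rho(\bar\Omega_n)+o(m_nb_n^2)\tag{3.2}$$
*holds for all regular sequences $\bar\Omega_n$ if and only if $w_n=o(b_n)$.*

If $I_\rho(\bar\Omega_n)$ has exact order $m_nb_n^2$, then (3.2) is (1.1). For classes of sets of bounded Vapnik–Chervonenkis dimension, $w_n=O(m_n^{-1/2})$, so the condition holds for every sequence $P_n$.

Next let $\mathcal F_n$ be countable classes of real measurable functions, not necessarily bounded, with $|f|\le F_n$ for measurable $F_n$. Consider the following assumptions.

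**B1.** $\lim_{M\to\infty}\limsup_{n\to\infty} P_n\big(F_n^2\chi(F_n>M)\big)=0$.

**B2.** $(m_nb_n^2)^{-1}\log\big(nP_n(F_n>1/b_n)\big)\to-\infty$.

**B3.** $\mathbf E\|P^*_{k}-P_n\|=o(b_n)$.

**Theorem 3.3.** *Assume (3.1) and B1–B3. Let $s,\epsilon>0$ and $t_n=sm_nb_n^2$. Then, for all large $n$,*
$$\mathbf P\big(d(\bar\mu,\Gamma_0(t_n))>\epsilon b_n\big)\le2e^{-t_n},\qquad \inf_{\bar Q\in\Gamma_0(t_n)}\mathbf P\big(\|\bar\mu-\bar Q\|\le\epsilon b_n\big)\ge\tfrac15e^{-t_n}.$$

**Remark 3.2.** Let $P$ be fixed and $k/n\to\nu\in(0,\infty)$. For a fixed finite class in $L_2(P)$, assumptions B1 and B3 are automatic. The set $(\Gamma_0(t_n)-\bar P)/b_n$ is a level set of
$$\tfrac12\rho_0^2(G_1:P)+\tfrac{k}{2n}\rho_0^2(G_2-G_1:P),$$
and the densities of such a level set form a weakly compact subset of $L_2(P)^2$. The argument of Remark 2.1 therefore gives the moderate deviation principle in the topology generated by the square integrable functions satisfying B2. This recovers Theorem 3.1 of Ermakov (1996) and the fixed-$P$ case of Theorem 3.1 of Ermakov (2012).

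**Example 3.1. Homogeneous functionals.** Let $k=n$, let $\mathcal F$ have values in $[0,1]$, and let $\sigma^2=\sup_{\mathcal F}\operatorname{Var}_Pf>0$. Let $T(\bar Q)$ be any of
$$\|Q_1-P\|,\qquad\|Q_2-Q_1\|,\qquad\|Q_2-P\|-\|Q_1-P\|.$$
The last functional, which need not be convex, appears in Example 3.3 of Ermakov (1996). If $b>0$ and $\epsilon=w/b+b/\sigma^2\le c$, then
$$\log\mathbf P(T(\bar\mu)>b)=-\frac{nb^2}{2\sigma^2}\,(1+O(\epsilon)),\tag{3.3}$$
with an absolute constant in the remainder.

Indeed, $T$ is 1-Lipschitz and its supremum over $\Gamma_0(t)$ is $\sigma\sqrt{2t/n}$. Put $t_0=nb^2/(2\sigma^2)$ and $t_\pm=t_0(1\pm3C\epsilon)^2$, with $C$ from Theorem 3.1. The suprema at these levels are $b(1\pm3C\epsilon)$, while $C(w+t_\pm/n)\le2C\epsilon b$. So the probability lies between $e^{-t_+}/4$ and $e^{-t_-}$. The factor $1/4$ is absorbed in the remainder, since $\epsilon t_0\ge nw^2/(2\sigma^2)\ge1/8$ by Lemma 4.3.

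For the Kolmogorov distance and continuous $P$, the right side of (3.3) is $-2nb^2+O(\sqrt n\,b+nb^3)$, uniformly for $Cn^{-1/2}\le b\le c$. For the total variation distance on $N$ points, (3.3) applies with $w\le C\sqrt{N/n}$, so $N$ may grow with $n$.

## 4. Proofs of Theorems 2.1 and 2.2

Let $Y_i$ be i.i.d. with law $R$, and let $\varepsilon_i$ be independent random signs. For a class $\mathcal H$ put
$$\mathcal R_l(R,\mathcal H)=\mathbf E\sup_{h\in\mathcal H}\Big|\sum_{i\le l}\varepsilon_ih(Y_i)\Big|.$$
All classes below are countable or separable in the uniform norm, so the suprema are measurable. We use the following known facts.

**T1** (Ledoux and Talagrand (1991), Chapters 4 and 6). If $W=\mathbf E\sup_h|\sum_{i\le l}(h(Y_i)-Rh)|$, then $W\le2\mathcal R_l$ and $\mathcal R_l\le2W+\sqrt l\sup_h|Rh|$. Deleting terms does not increase an average over signs, and $\mathcal R_l$ is nondecreasing and subadditive in $l$. It is unchanged by passing to the absolutely convex hull. Multiplying the class by a fixed function bounded by $D$ increases it by at most a factor $D$. Composing with a $D$-Lipschitz function vanishing at zero increases it by at most a factor $2D$.

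**T2** (Talagrand's minoration; see Bednorz and Latała (2014), Theorem 2.7). If $N$ vectors $x\in\mathbb R^l$ have coordinates bounded by $u$ and mutual Euclidean distances at least $r$, then $\mathbf E\max_x\sum_i\varepsilon_ix_i\ge c\min(r\sqrt{\log N},r^2/u)$.

**T3** (Bousquet's inequality; see Boucheron, Lugosi and Massart (2013), Theorem 12.5). If $Rh=0$, $|h|\le u$ and $Rh^2\le v$ on $\mathcal H$, then $Z=\sup_h\sum_{i\le l}h(Y_i)$ satisfies $\log\mathbf Ee^Z\le\mathbf EZ+(lv+2u\mathbf EZ)e^u/u^2$.

**T4** (the same book, Theorem 6.12). Let $U\ge0$ be a function of independent variables, and let $U_i$ be functions not depending on the $i$-th variable. If $0\le U-U_i\le1$ and $\sum_i(U-U_i)\le U$, then $\log\mathbf Ee^{sU}\le(e^s-1)\mathbf EU$.

We also use that a binomial or Poisson variable with integer mean has this mean as a median.

The first lemma is a rejection sampling argument of the kind used by Haghtalab, Roughgarden and Shetty (2021).

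**Lemma 4.1.** *If $R'\le DR$ are probability measures, then $\mathcal R_l(R',\mathcal H)\le4D\,\mathcal R_l(R,\mathcal H)$.*

*Proof.* Draw $\lceil D\rceil l$ points from $R$, and accept each with probability $(dR'/dR)/\lceil D\rceil$. Given the accepted indices, the accepted points are i.i.d. with law $R'$. Their number is binomial with mean $l$, so it is at least $l$ with probability at least $1/2$. By T1,
$$\tfrac12\mathcal R_l(R',\mathcal H)\le\mathcal R_{\lceil D\rceil l}(R,\mathcal H)\le\lceil D\rceil\mathcal R_l(R,\mathcal H).\qquad\square$$

**Lemma 4.2.** *If $|h|\le u$ on $\mathcal H$, where $u\ge1$, then*
$$\log\mathbf E\exp\sup_{h\in\mathcal H}\Big\{\sum_{i\le l}h(Y_i)-l\log Re^h\Big\}\le Ce^{6u}\big(1+\mathcal R_l(R,\mathcal H)\big).$$

*Proof.* Put $a=\mathcal R_l(R,\mathcal H)$, $s=C_1(1+a)$ with $C_1\ge128$, and $\epsilon^2=u^2s/l$.

Suppose that $\mathcal H$ contains $N=\lceil e^{s/128}\rceil\le e^{s/64}$ functions at mutual $L_2(R)$-distances greater than $\epsilon$. For two of them, $\sum_i(h-h')^2(Y_i)/(4u^2)$ is a sum of independent $[0,1]$-valued variables with mean at least $s/4$. By Chernoff's bound it is below $s/8$ with probability at most $e^{-s/32}$. Thus, with probability at least $1/2$, the $N$ vectors $(h(Y_i))_{i\le l}$ have mutual distances at least $u\sqrt{s/2}$. Then T2 gives $a\ge cs/32$, which is false for large $C_1$. Hence $\mathcal H$ is covered by at most $e^{s/128}$ balls $\mathcal H_j\subset\mathcal H$ of radius $\epsilon$, with centres $h_j\in\mathcal H$.

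Let $R_j=e^{h_j}R/Re^{h_j}$, so that $R_j\le e^{2u}R$, and let $\mathbf E_j$ refer to sampling from $R_j$. By Jensen's inequality, $\log Re^h-\log Re^{h_j}\ge R_j(h-h_j)$. Therefore
$$\mathbf E\exp\sup_{\mathcal H_j}\Big\{\sum_ih(Y_i)-l\log Re^h\Big\}\le\mathbf E_je^{Z_j},\qquad Z_j=\sup_{\mathcal H_j}\sum_i\big((h-h_j)(Y_i)-R_j(h-h_j)\big).$$
The summands of $Z_j$ are bounded by $4u$, and their variances add up to at most $e^{2u}u^2s$. By T1 and Lemma 4.1, $\mathbf E_jZ_j\le16e^{2u}a$. Now T3 gives $\log\mathbf E_je^{Z_j}\le Ce^{6u}(1+a)$. Summing over $j$ completes the proof. $\square$

Until the end of the proof of Theorem 2.1, we replace each $f\in\mathcal F$ by $f-Pf$. Distances between probability measures are unchanged, and now $|f|\le1$ and $Pf=0$. Put
$$\sigma^2=\sup_{\mathcal F}Pf^2,\qquad V=k^{-1}\mathcal R_k(\hat P_n,\mathcal F).$$

**Lemma 4.3.** *We have $\mathbf E\|\hat P_n-P\|\le w$, $\mathcal R_n(P,\mathcal F)\le2nw$ and $\sigma\le2\sqrt m\,w$. For $s\ge1$ and $x>0$,*
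$$\mathbf P\big(V>20e^sw+2x/(ns)\big)\le e^{-x}.\tag{4.1}$$
*If the observations are drawn from a law $R\le DP$ instead of $P$, the mean of $V$ is at most $80Dw$.*

*Proof.* The first two bounds follow from Jensen's inequality and T1.

For $f\in\mathcal F$ let $\Sigma=\sum_{i\le m}f(X_i)$ and $v=Pf^2$. Then $\mathbf E|\Sigma|\le mw$. For $m=n$ this follows from the first bound. For $m=k$ it follows from Theorem 4 of Hoeffding (1963), which says that a convex function of a sample sum has no larger mean without replacement than with replacement. If $mv\ge1$, then $\mathbf E\Sigma^4\le4(mv)^2$, and Hölder's inequality gives $\mathbf E|\Sigma|\ge\sqrt{mv}/2$. If $mv<1$, then $\sqrt v\le\sqrt m\,w$ because $w\ge1/m$. This proves the bound on $\sigma$.

By T1, $\mathbf EV\le2\mathbf E\|P_k^*-\hat P_n\|+\mathbf E\|\hat P_n-P\|\le5w$. Let $N$ be Poisson with mean $k$, and put $U=(n/k)\mathbf E_N\mathcal R_N(\hat P_n,\mathcal F)$. Since $\mathbf P(N\ge k)\ge1/2$ and $\mathbf E\lceil N/k\rceil\le2$,
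$$nV/2\le U\le2nV,\qquad\mathbf EU\le10nw.$$
By Poisson splitting, $U=\mathbf E_\xi\sup_f|\sum_{i\le n}\xi_if(X_i)|$. Here the $\xi_i$ are i.i.d., each equal to $n/k$ times the difference of two independent Poisson variables with mean $k/(2n)$. In particular they are symmetric, and $\mathbf E|\xi_i|\le1$.

Define $U_i$ by omitting the $i$-th term. Then $0\le U-U_i\le1$, and the triangle inequality gives $(n-1)U\le\sum_iU_i$. This is the familiar self-bounding property of Rademacher averages; Maillard and Saumard (2026) prove a version for exchangeable weights. Now T4 and Markov's inequality give (4.1).

Finally, the mean of $U$ is the quantity $\mathcal R_n$ for the law of $(\xi_1,X_1)$ and the functions $(y,x)\mapsto yf(x)$. By Lemma 4.1 it is at most $40Dnw$ under $R$. $\square$

**Lemma 4.4.** *The set $\Gamma_K(t)$ is convex and $\tau$-compact. On it, $\|\bar Q-\bar P\|\le12\sqrt t\,w+5t/m$.*

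*Proof.* The function $K$ is jointly convex and $\tau$-lower semicontinuous. Applying $Q(A)\log(1/R(A))\le K(Q,R)+\log2$ twice shows that the densities $dQ_i/dP$, $\bar Q\in\Gamma_K(t)$, are uniformly integrable. Compactness follows from the Dunford–Pettis theorem.

Since $\rho^2\le K$, we have $\rho(Q_1,P)\le\sqrt{t/m}$ and $\rho(Q_2,P)\le2\sqrt{t/m}$. The identity $q-1=2(\sqrt q-1)+(\sqrt q-1)^2$ gives $\|Q_i-P\|\le2\sigma\rho(Q_i,P)+\rho^2(Q_i,P)$. It remains to use $\sigma\le2\sqrt m\,w$. $\square$

**Proof of (2.1).** For $t\le1$ the bound follows from $\mathbf E\|\bar\mu-\bar P\|\le2w$ and Markov's inequality. Let $t>1$, and put
$$\theta=\theta_0+\frac t{mw},\qquad L=\frac1{12}\log\log\theta,\qquad u=2Le^{2L},\qquad\Delta=\frac{\theta w}L.$$
The absolute constant $\theta_0\ge16$ is chosen so that, for all $\theta\ge\theta_0$,
$$1\le L\le\sqrt{\log\theta},\qquad e^{6u+2L}\le\sqrt\theta,\qquad20\sqrt\theta\le\theta/\log\theta.$$
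Then $\sqrt\theta\,w\le\Delta\le C\delta(t)$ and $t/m\le L\Delta$. Taking $s=\frac12\log\theta$ and $x=2t$ in (4.1), we obtain
$$\mathbf P(V>v)\le\tfrac12e^{-t},\qquad v=9\theta w/\log\theta.\tag{4.2}$$

*Step 1: an exponential moment.* Let $\mathcal G$ be the absolutely convex hull of $\mathcal F$. For $f,g\in\mathcal G$ and $0<\lambda\le L$, write $\bar Q(f,g)=Q_1f+Q_2g$ and define
$$\Psi_\lambda(f,g)=\sup_{\bar Q\in\Lambda^2}\{m\lambda\bar Q(f,g)-I_K(\bar Q)\},\qquad Z_\lambda=\sup_{f,g\in\mathcal G}\{m\lambda\bar\mu(f,g)-\Psi_\lambda(f,g)\}.$$
We claim that
$$\log\mathbf E\big[e^{Z_\lambda}\chi(V\le v)\big]\le C(\sqrt\theta+m\lambda\Delta).\tag{4.3}$$

Put $\alpha=m\lambda/n$, $\beta=m\lambda/k$ and $\nu=k/n$. Thus $\alpha,\beta\le L$ and $\nu\beta=\alpha$. For $|a|\le\beta$ let
$$h=\alpha f+\nu(e^{\beta g-a}-1),\qquad Q_1=e^hP/Pe^h,\qquad Q_2=e^{\beta g-a}Q_1.$$
The mass of $Q_2$ is continuous in $a$. It is at least one at $a=-\beta$ and at most one at $a=\beta$. Choose $a$ so that it equals one. Then $Q_1h=\alpha Q_1f$, and
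$$I_K(\bar Q)=n(\alpha Q_1f-\log Pe^h)+k(\beta Q_2g-a).$$
Hence $\Psi_\lambda(f,g)\ge n\log Pe^h+ka$. Using $\log\hat P_ne^{\beta g-a}\le\hat P_ne^{\beta g-a}-1$, we get
$$m\lambda\bar\mu(f,g)-\Psi_\lambda(f,g)\le k\big(\beta P_k^*g-\log\hat P_ne^{\beta g}\big)+n\big(\hat P_nh-\log Pe^h\big).$$
Let $Z'$ and $Z''$ be the suprema of the two terms on the right over $f,g\in\mathcal G$ and $|a|\le\beta$. Note that $Z''$ depends only on the observations.

Lemma 4.2, applied conditionally with $R=\hat P_n$ and $\mathcal H=\beta\mathcal G$, shows that on $\{V\le v\}$
$$\log\mathbf E(e^{Z'}\mid X_1,\dots,X_n)\le Ce^{6L}(1+m\lambda v)=C\sqrt{\log\theta}\,(1+m\lambda v)\le C(\sqrt\theta+m\lambda\Delta).$$

Adding a constant to $h$ does not change the second term. So for $Z''$ we may use the class $\mathcal H$ of the functions $\alpha f+\nu e^{-a}(e^{\beta g}-1)$. They are bounded by $\alpha(1+e^{2\beta})\le u$. By T1 and Lemma 4.3,
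$$\mathcal R_n(P,\mathcal H)\le\alpha(1+2e^{2\beta})\mathcal R_n(P,\mathcal F)\le6e^{2L}m\lambda w.$$
Lemma 4.2 gives $\log\mathbf Ee^{Z''}\le C\sqrt\theta(1+m\lambda w)\le C(\sqrt\theta+m\lambda\Delta)$. The two estimates prove (4.3).

*Step 2: duality.* By Lemma 4.4 and the minimax theorem,
$$d(\bar\mu,\Gamma_K(t))=\sup_{f,g\in\mathcal G}\{\bar\mu(f,g)-H_{f,g}(t)\},\qquad H_{f,g}(s)=\sup_{\bar Q\in\Gamma_K(s)}\bar Q(f,g).$$
Fix $f,g$. The function $H=H_{f,g}$ is concave and nondecreasing, and $H(0)=0$. Choose $\gamma\ge0$ with $H(s)\le H(t)+\gamma(s-t)$ for all $s\ge0$. Since $t/m\le tw$ and $t/m\le\theta w$, we have $t/m\le\sqrt{t\theta}\,w\le\sqrt t\,\Delta$. Taking $s=0$ and using Lemma 4.4,
$$\gamma t\le H(t)\le17\sqrt t\,\Delta.$$
Let $j=[\gamma t/\Delta]+1$ and $\lambda_j=t/(jm\Delta)$. Then $j\le18\sqrt t$, $\lambda_j\le L$ and $1/(m\lambda_j)\ge\gamma$. Therefore
$$\frac{\Psi_{\lambda_j}(f,g)}{m\lambda_j}\le\sup_{s\ge0}\{H(s)-\gamma s\}\le H(t)-\gamma t\le H(t)-(j-1)\Delta.$$
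Consequently, if $d(\bar\mu,\Gamma_K(t))>(A+1)\Delta$, then for some integer $j\in[1,18\sqrt t]$
$$Z_{\lambda_j}>m\lambda_j(A+j)\Delta=t+At/j.$$

For these $j$ we have $m\lambda_j\Delta=t/j\ge\sqrt t/18$ and $\sqrt\theta\le\sqrt{\theta_0+t}\le C\sqrt t$. So the right side of (4.3) is at most $C_2t/j$ with an absolute $C_2$. For $A>C_2$, (4.2) and Markov's inequality give
$$\mathbf P\big(d(\bar\mu,\Gamma_K(t))>(A+1)\Delta\big)\le e^{-t}\Big(\tfrac12+18\sqrt t\,e^{-(A-C_2)\sqrt t/18}\Big).$$
For a large absolute $A$, the bracket is at most one for all $t>1$. $\square$

The lower bound needs three more lemmas. Put $\phi_K(x)=x\log x-x+1$ and $\phi_\rho(x)=2(\sqrt x-1)^2$. Both functions are convex and satisfy
$$\frac{(x-1)^2}{2\max(1,x)}\le\phi(x)\le\frac{(x-1)^2}{2\min(1,x)}.\tag{4.4}$$
For $\phi_K$ this follows from $\phi_K''(x)=1/x$, and for $\phi_\rho$ from $\phi_\rho(x)=2(x-1)^2/(1+\sqrt x)^2$.

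**Lemma 4.5.** *Let $(I,\phi)$ be $(I_K,\phi_K)$ or $(I_\rho,\phi_\rho)$, and let $Q_1,Q_2$ be signed measures of mass one. Suppose that bounded functions $q,p\ge0$ satisfy $\|qP-Q_1\|_1\le\eta$ and $\|pqP-Q_2\|_1\le\eta$, where $\eta\le1/2$. Put $z_1=Pq$, $z_2=P(pq)$ and*
$$\bar Q'=(1-\eta)\big(qP/z_1,\ pqP/z_2\big)+\eta\bar P.$$
*Then $\|\bar Q'-\bar Q\|_1\le8\eta$ and $I(\bar Q')\le nP\phi(q)+kP(q\phi(p))$.*

*Proof.* We have $|z_i-1|\le\eta$. Normalization moves each component by at most $\eta$, and mixing by at most $2\eta$. This gives the first bound.

If a measure $M$ has mass $z>0$ and $pM$ has mass $z'>0$, direct calculation gives
$$M\phi_K(p)=z'K(pM/z',M/z)+z\phi_K(z'/z),\tag{4.5}$$
$$M\phi_\rho(p)=2\sqrt{zz'}\,\rho^2(pM/z',M/z)+2(\sqrt z-\sqrt{z'})^2.$$
So the value of $I$ at the normalized pair is at most $(1-\eta)^{-1}$ times the asserted bound. Convexity of $I$ and $I(\bar P)=0$ finish the proof. $\square$

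**Lemma 4.6.** *Let $D\ge D_0$, a large absolute constant, and suppose that $\eta=5t/(m\log\log D)\le1/2$. For every $\bar Q\in\Gamma_K(t)$ there is $\bar Q'\in\Gamma_K(t)$ with*
$$\|\bar Q'-\bar Q\|_1\le8\eta,\qquad D^{-1}P\le Q_1'\le DP,\qquad Q_2'\le DQ_1'.$$

*Proof.* Write $Q_1=qP$, $Q_2=pQ_1$ and $\phi=\phi_K$. Put $D_1=D/3$ and $D_2=\sqrt{\log D_1}\ge e^2$. Let $q'$ be the point of $[1/D_1,D_1]$ nearest to $q$. Let $p'=\min(p,D_2)$ where $q\ge1/D_1$, and $p'=1$ elsewhere. Then $\phi(q')\le\phi(q)$ and $q'\phi(p')\le q\phi(p)$.

We have $\phi(x)\ge\frac12x\log x$ for $x\ge e^2$, and $\phi(x)\ge\frac12$ for $x\le e^{-2}$. Considering $q\ge1/D_1$ and $q<1/D_1$ separately, we find
$$|q-q'|\le\frac{2\phi(q)}{\log D_1},\qquad|pq-p'q'|\le\frac{2q\phi(p)}{\log D_2}+\frac{2D_2\phi(q)}{\log D_1}.$$
Since $P\phi(q)+P(q\phi(p))\le t/m$, both integrals are at most $4t/(m\log\log D_1)\le\eta$.

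Apply Lemma 4.5 to $q',p'$. Since $(1-\eta)/z_1\in[1/3,1]$, the density of $Q_1'$ lies in $[1/D,D_1+1]$. Since $z_1/z_2\le3$, we have $Q_2'\le3D_2Q_1'$. $\square$

**Lemma 4.7.** *Let $R$ and $Q=qR$ be probability measures with $q\le D$. Suppose that $\sqrt{K(Q,R)}\le\sqrt\kappa+r$, where $\kappa,r\ge0$. For each $l$ there is a probability measure $\tilde Q=\tilde qR$ with $\tilde q\le D$ and*
$$\|\tilde q-q\|_{L_2(R)}\le4D(r+l^{-1/2}),$$
*such that $\tilde Q^l(B)\ge3/4$ implies $R^l(B)\ge\frac12e^{-l\kappa}$.*

*Proof.* We may assume $K=K(Q,R)>0$. By (4.4), $R(q-1)^2\le2DK$. Put
$$\epsilon=\min\big\{1,(2r+\sqrt{8D/l})/\sqrt K\big\},\qquad\tilde q=(1-\epsilon)q+\epsilon.$$
The $L_2$ bound follows. If $\epsilon=1$, then $\tilde Q=R$ and we are done.

Otherwise consider $\ell=\sum_{i\le l}\log\tilde q(Y_i)$ under $\tilde Q^l$. By convexity its mean is at most
$$(1-\epsilon)lK=l(K-2r\sqrt K)-\sqrt{8DlK}\le l\kappa-\sqrt{8DlK}.$$
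Since $x\log^2x\le(x-1)^2$, its variance is at most $2DlK$. By Chebyshev's inequality, $\tilde Q^l(\ell>l\kappa)\le1/4$. Finally, $R^l(B)\ge e^{-l\kappa}\tilde Q^l(B\cap\{\ell\le l\kappa\})$. $\square$

**Proof of (2.2).** We show that there is an absolute $C_3\ge1$ such that, for every $D\ge D_0$ and $\eta=5t/(m\log\log D)$,
$$\mathbf P\big(\|\bar\mu-\bar Q\|\le8\eta+D^{C_3}w\big)\ge\tfrac14e^{-t}.\tag{4.6}$$
This suffices, because for $D=D_0(1+t/(mw))^{1/(2C_3)}$ both terms of the radius are at most $C\delta(t)$.

If $\eta>1/2$, then (4.6) is trivial, since $\|\bar\mu-\bar Q\|\le2$. Otherwise Lemma 4.6 allows us to assume, at the cost of the term $8\eta$, that
$$Q_1=qP,\qquad Q_2=pQ_1,\qquad1/D\le q\le D,\qquad p\le D.$$
Put $K_1=K(Q_1,P)$ and $K_2=K(Q_2,Q_1)$. Write $x\lesssim y$ for $x\le D^Cy$.

*Step 1: the observations.* Apply Lemma 4.7 to $P$ and $Q_1$ with $l=n$, $\kappa=K_1$ and $r=0$. Let $\tilde Q_1\le DP$ be the resulting law, and let $\tilde{\mathbf E}$ refer to observations drawn from it. For bounded $h$,
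$$|\tilde Q_1h-Q_1h|\le4D\sqrt{Ph^2/n},\qquad\tilde{\mathbf E}|\hat P_nh-Q_1h|\lesssim\sqrt{Q_1h^2/n}.$$
The second bound uses $P\le DQ_1$. Let $z=\hat P_np$ and $y=\hat P_n\phi_K(p)$. Since $\phi_K(p)\le D^2$ and $Q_1\phi_K(p)=K_2$,
$$\tilde{\mathbf E}|z-1|\lesssim n^{-1/2},\qquad\tilde{\mathbf E}|y-K_2|\lesssim\sqrt{K_2/n}.$$
Let $\hat\sigma^2=\sup_{\mathcal F}\hat P_nf^2$. By T1 and Lemmas 4.1 and 4.3,
$$\tilde{\mathbf E}\big(\|\hat P_n-Q_1\|+\|p\hat P_n-Q_2\|\big)\lesssim w+\sigma/\sqrt n\lesssim w,$$
$$\tilde{\mathbf E}V\lesssim w,\qquad\tilde{\mathbf E}\hat\sigma^2\lesssim\sigma^2+w\lesssim mw^2.$$
Let $B$ be the event that each of these five random quantities is at most 20 times its $\tilde{\mathbf E}$-mean. Then $\tilde Q_1^n(B)\ge3/4$, so $P^n(B)\ge\frac12e^{-nK_1}$.

*Step 2: the bootstrap sample.* Fix observations in $B$. If $z<1/2$, then $n\lesssim1$. In that case $\|\bar\mu-\bar Q\|\le2\lesssim w$ for every bootstrap sample.

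If $z\ge1/2$, put $\hat Q=p\hat P_n/z\le2D\hat P_n$. By (4.5), $K(\hat Q,\hat P_n)\le y/z$. The bounds on $y$ and $z$, together with $y\le D^2$, give
$$\sqrt{K(\hat Q,\hat P_n)}\le\sqrt y+2D|z-1|\le\sqrt{K_2}+r,\qquad r\lesssim n^{-1/2}.$$
Since $\|Q_2\|\le D^2\sigma$, we also have
$$\|\hat Q-Q_2\|\le2\|p\hat P_n-Q_2\|+2|z-1|\,\|Q_2\|\lesssim w.$$
Apply Lemma 4.7 to $\hat P_n$ and $\hat Q$ with $l=k$ and $\kappa=K_2$. It gives a law $\tilde Q_2\le2D\hat P_n$ with
$$\|\tilde Q_2-\hat Q\|\le8D\hat\sigma(r+k^{-1/2})\lesssim w.$$
If the bootstrap sample is drawn from $\tilde Q_2$, the mean of $\|P_k^*-\tilde Q_2\|$ is at most $16DV\lesssim w$, by T1 and Lemma 4.1. Hence $\|P_k^*-Q_2\|\lesssim w$ with $\tilde Q_2^k$-probability at least $3/4$. The true conditional probability of this event is therefore at least $\frac12e^{-kK_2}$.

Integrating over $B$ and using $nK_1+kK_2\le t$ proves (4.6), and with it Theorem 2.1. $\square$

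**Proof of Theorem 2.2.** For integers $1\le i\le i'\le n$,
$$\mathbf P\big(\operatorname{Bin}(n,i/n)\ge i'\big)\ge\big(i/(4i')\big)^{i'}.\tag{4.7}$$
Indeed, form $i'$ disjoint groups of $[n/i']\ge n/(2i')$ trials. Each contains a success with probability at least $1-e^{-i/(2i')}\ge i/(4i')$.

Let $P$ be uniform on $[0,1]$ and $A=[0,j/n]$. Let $\mathcal F$ consist of the indicators of finite unions of subintervals of $A$ with rational endpoints. Then $\|G\|$ is the supremum of $|G(B)|$ over Borel sets $B\subset A$. For a discrete law $\mu$ and a law $Q\ll P$, it follows that
$$\|\mu-Q\|=\max(\mu(A),Q(A)).$$
In particular $j/n\le w\le3j/n$. It now suffices to find $j_2\ge cn\delta(t)$ such that $\mathbf P(nP_n^*(A)\ge j_2)>e^{-t}$ and $Q_2(A)=j_2/n$ for some $\bar Q\in\Gamma_K(t)$.

Put $\vartheta=t/j$, and let $\vartheta_0$ be a large absolute constant. If $\vartheta\le\vartheta_0$, take $j_2=j$ and $\bar Q=\bar P$. Then $n\delta(t)\le(3+\vartheta_0)j$. Using the binomial median twice, the probability is at least $1/4>e^{-t}$.

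If $\vartheta>\vartheta_0$, take
$$j_1=\Big[\frac t{3\log\vartheta}\Big],\qquad j_2=\Big[\frac t{3\log\log\vartheta}\Big].$$
Since $\vartheta\le t\le n$, we have
$$j\le j_1\le j_2\le n/3,\qquad4j_1/j\le\vartheta,\qquad4j_2/j_1\le\log\vartheta,\qquad n\delta(t)\le Cj_2.$$
Applying (4.7) first to the observations and then to the bootstrap sample,
$$\mathbf P(nP_n^*(A)\ge j_2)\ge\exp(-j_1\log\vartheta-j_2\log\log\vartheta)\ge e^{-2t/3}.$$
Let $Q_i$ have constant densities on $A$ and on its complement, with $Q_i(A)=j_i/n$. The complement contributes nonpositive terms to the entropies, so
$$I_K(\bar Q)\le j_1\log(j_1/j)+j_2\log(j_2/j_1)\le t.\qquad\square$$

## 5. Proofs of Theorems 3.1–3.3

**Lemma 5.1.** *Each of $\Gamma_K(t)$ and $\Gamma_\rho(t)$ is within Hausdorff distance $Ct/m$ of $\Gamma_0(t)$ in the norm $\|\cdot\|_1$.*

*Proof.* Let $(I,\phi)$ be either pair from Lemma 4.5. Put
$$\zeta(y)=\frac y{1+|y|},\qquad\omega(y)=\frac{y^2}{2(1+|y|)}.$$
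Then $|\zeta(y)-y|=2\omega(y)$ and $\zeta^2(y)/2\le\omega(y)\le y^2/2$. By (4.4), $\phi(1+\zeta(y))\le\omega(y)$ for all real $y$, and $\omega(y)\le\phi(1+y)$ for $y\ge-1$.

First let $\bar Q\in\Gamma_0(t)$. Write $Q_1=(1+g_1)P$ and $Q_2=(1+g_1+g_2)P$, so that $Pg_1^2+Pg_2^2\le2t/m$. If $t/m>1/6$, then $\|\bar Q-\bar P\|_1\le3\sqrt{2t/m}\le Ct/m$. Otherwise set
$$q=1+\zeta(g_1),\qquad p=1+\zeta(g_2)/\max(q,1).$$
Then $\phi(q)\le g_1^2/2$ and, by convexity, $q\phi(p)\le g_2^2/2$. Moreover,
$$|q-1-g_1|\le g_1^2,\qquad|pq-q-g_2|=|\zeta(g_2)\min(q,1)-g_2|\le g_2^2+|g_1g_2|.$$
Lemma 4.5 with $\eta=3t/m$ gives a pair with $I\le t$ within $24t/m$ of $\bar Q$.

Conversely, let $I(\bar Q)\le t$. Take the Lebesgue decompositions $Q_1=qP+Q_1^\perp$ and $Q_2=pQ_1+Q_2^\perp$. The singular parts vanish if $I=I_K$. In both cases
$$n\big(P\omega(q-1)+Q_1^\perp(S)\big)+k\big(Q_1\omega(p-1)+Q_2^\perp(S)\big)\le t.\tag{5.1}$$
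Put $g_1=\zeta(q-1)$ and $g_2=\zeta(p-1)\min(q,1)$. By (5.1),
$$\tfrac n2Pg_1^2+\tfrac k2Pg_2^2\le t,\qquad\|Q_1-P-g_1P\|_1\le2t/m.$$
Further,
$$Q_2-Q_1-g_2P=\big(p-1-\zeta(p-1)\big)Q_1+\zeta(p-1)\big(Q_1^\perp+(q-1)_+P\big)+Q_2^\perp.$$
For $q>1$,
$$|\zeta(p-1)|(q-1)\le\tfrac12q\zeta^2(p-1)+\frac{(q-1)^2}{2q}\le q\,\omega(p-1)+\omega(q-1).$$
So (5.1) gives $\|Q_2-Q_1-g_2P\|_1\le3t/m$. In particular $|Pg_i|\le3t/m$. Centring $g_1$ and $g_2$ does not increase their $L_2(P)$ norms, and it produces a pair in $\Gamma_0(t)$ within $Ct/m$ of $\bar Q$. $\square$

**Proof of Theorem 3.1.** Combine Theorem 2.1 with Lemma 5.1, using $\|\cdot\|\le\|\cdot\|_1$ and $\delta(t)\le w+t/m$. $\square$

**Proof of Theorem 3.2.** Suppose that $w_n=o(b_n)$, and let $\bar\Omega_n$ be regular. With $C$ from Theorem 3.1, put
$$T_n=I_\rho(\bar\Omega_n)+m_nb_n^2,\qquad\epsilon_n=2C(w_n+T_n/m_n)=o(b_n).$$
By regularity, the numbers $t_n'=I_\rho(\bar\Omega_n^{+\epsilon_n})-1$ and $t_n''=I_\rho(\bar\Omega_n^{-\epsilon_n})+1$ both equal $I_\rho(\bar\Omega_n)+o(m_nb_n^2)$. In particular, they are at most $T_n$ for large $n$. Theorem 3.1 gives
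$$\tfrac14e^{-t_n''}\le\mathbf P(\bar\mu\in\bar\Omega_n)\le e^{-t_n'},$$
the upper bound being trivial if $t_n'\le0$. This proves (3.2).

For the converse, let $Y=\|P_k^*-P_n\|$. Changing one bootstrap point changes $Y$ by at most $1/k$. Each observation is resampled $k/n$ times on average, so changing one observation changes $\mathbf E(Y\mid X_1,\dots,X_n)$ by at most $1/n$. The bounded differences inequality, applied at both stages, gives $\log\mathbf Ee^{s(Y-\mathbf EY)}\le s^2/(4m_n)$ for all real $s$. Hence
$$\mathbf P(Y\le\mathbf EY-x)\le e^{-m_nx^2},\qquad x\ge0.$$
For fixed $\epsilon>0$, the sets $\{\bar Q:\|Q_2-P_n\|\le\epsilon b_n\}$ form a regular sequence with $I_\rho=0$. So (3.2) implies $m_n(\mathbf EY-\epsilon b_n)_+^2=o(m_nb_n^2)$. Since $\epsilon$ is arbitrary and $1/m_n=o(b_n)$, we get $w_n=o(b_n)$. $\square$

**Proof of Theorem 3.3.** We omit the index $n$. Put $\gamma^2(M)=P(F^2\chi(F>M))$. By B1, $\gamma(1/b)\to0$. Let $\|\cdot\|'$ be the seminorm generated by the functions $f\chi(F\le1/b)$, $f\in\mathcal F$. Then
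$$\big|\,\|G\|-\|G\|'\,\big|\le\int_{F>1/b}F\,d|G|.$$
We estimate this integral for the measures that occur.

- For $G=P$ it is at most $b\gamma^2(1/b)=o(b)$.
- The components of $\bar Q\in\Gamma_0(t)$ have densities within $2\sqrt s\,b$ of one in $L_2(P)$. For them the integral is $o(b)$ uniformly, by the Cauchy–Schwarz inequality.
- For the components of $\bar\mu$ it has mean $o(b)$. By B2, it vanishes outside an event of probability $o(e^{-t})$.

Thus $\mathbf E\|P_k^*-P\|'=o(b)$ by B3. It suffices to prove (2.1) and (2.2) for $\Gamma_0(t)$ and $\|\cdot\|'$, with a radius $o(b)$.

Apply Theorem 2.1 to the functions $(1+bf\chi(F\le1/b))/2$. On differences of probability measures their seminorm is $b\|\cdot\|'/2$. For this class $w=o(b^2)$, while $t/m=sb^2$. The iterated logarithm in $\delta(t)$ therefore tends to infinity, and $\delta(t)=o(b^2)$. This gives the required bounds with $\Gamma_K(t)$ in place of $\Gamma_0(t)$.

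It remains to show that these two sets are at Hausdorff distance $o(b)$ in $\|\cdot\|'$. By Lemma 5.1, it is enough to consider $\bar Q\in\Gamma_K(t)$ and $\bar Q^0\in\Gamma_0(t)$ with $\|\bar Q-\bar Q^0\|_1\le Csb^2$. Fix $D\ge D_0$. For large $n$, Lemma 4.6 provides $\bar Q'$ with $\|\bar Q-\bar Q'\|_1\le40sb^2/\log\log D$.

Write $Q_1'=qP$ and $Q_2'=pQ_1'$. By (4.4),
$$P(q-1)^2\le2Dsb^2,\qquad P(pq-q)^2\le2D^2sb^2.$$
So the densities of $\bar Q'$ and $\bar Q^0$ differ by at most $CD\sqrt s\,b$ in $L_2(P)$. To bound $\|\bar Q'-\bar Q^0\|'$, use total variation on $\{F\le M\}$ and the Cauchy–Schwarz inequality on $\{F>M\}$. Together with $\|\bar Q-\bar Q'\|'\le b^{-1}\|\bar Q-\bar Q'\|_1$, this gives
$$b^{-1}\|\bar Q-\bar Q^0\|'\le\frac{40s}{\log\log D}+CMsb+CD\sqrt s\,\gamma(M).$$
The right side does not depend on the pairs. Letting $n\to\infty$, then $M\to\infty$, and then $D\to\infty$ completes the proof. $\square$
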